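# Dimension-Free Bounds for Distributionally Robust Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case risk of an aggregate $g(X)$ when the law of $X\in\mathbb R^n$ varies in a $p$-Wasserstein ball of radius $\varepsilon$. Our main bounds hold for every upper semicontinuous $g$ and simultaneously for all monotone law-invariant risk functionals. If the reference law satisfies the transport inequality $T_1$ with constant $\sigma$, the multivariate problem lies between two copies of one explicit univariate problem, with radii $\varepsilon\pm O_p(\sigma\sqrt{\log(2+\varepsilon/\sigma)})$. For large $\varepsilon/\sigma$, this order is optimal among integral constraints on the quantile function. Under $T_p$ with $1\le p\le2$, and for $\varepsilon\le\sigma N$, using $N$ sampled scenarios gives a radius error of $\sigma N^{-1/2}+\sigma(\varepsilon/\sigma N)^{1/(p+1)}$, with high probability and up to logarithms. For $\varepsilon\ge\sigma N^{-1/2}$, this rate is minimax optimal up to logarithms. The dimension enters only through $\sigma$. Finally, for continuous $g$, any reference law and any fixed radius, the image of an empirical Wasserstein or Bregman-Wasserstein ball converges in Hausdorff-Kolmogorov distance at rate $N^{-1/2}$, with an absolute constant.

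**Key words:** distributionally robust optimization, Wasserstein distance, Bregman-Wasserstein divergence, dimension reduction, concentration of measure

## 1. Introduction

A decision maker who takes an action $a$ and incurs a loss $\ell(a,X)$ seldom has full confidence in the law $P$ of the risk factors $X\in\mathbb R^n$. Distributionally robust optimization (DRO) accounts for this by solving
$$\inf_{a\in\mathcal A}\ \sup_{Q\in\mathcal U_\varepsilon(P)}\rho\big(\ell(a,\cdot)_\#Q\big),\tag{1}$$
where $\mathcal U_\varepsilon(P)$ is a Wasserstein ball, $\rho$ is a law-invariant risk functional, and $\#$ denotes the image measure. See Mohajerin Esfahani and Kuhn (2018) and Blanchet and Murthy (2019) for the case of expectations. We consider the inner problem and call $g=\ell(a,\cdot)$ the aggregation function. This problem depends only on the image of the ball under $g$, which is a set of univariate laws. The question is whether this set can be described without working with laws on $\mathbb R^n$.

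For linear $g$ the image is a univariate Wasserstein ball (Mao et al. 2022), and Huang et al. (2025) characterize the functions that admit such an exact reduction. Tam and Pesenti (2025), whose work is our starting point, replace equality by two inclusions. If $g$ is $K$-Lipschitz and has a linear component with coefficients $\beta$, the image lies between the univariate balls of radii $\|\beta\|_*\varepsilon$ and $K\varepsilon$. The gap is linear in $\varepsilon$. The lower bound is trivial without a linear component, and the upper bound requires a Lipschitz constant. For expected losses, Chu (2026) obtains bounds without Lipschitz continuity from growth rates of the loss.

A second literature replaces $P$ by the empirical law $P_N$ of $N$ scenarios. The distance between $P_N$ and $P$ is typically of order $N^{-1/n}$ (Fournier and Guillin 2015), but worst-case *expectations* converge faster. We refer to Lee and Raginsky (2018), Birrell and Shen (2026), and Gao (2023), who uses transport inequalities to bound the true expected loss. Closest to our sampling result are Azizian et al. (2023) and Le and Malick (2024). They bound empirical worst-case expectations from both sides by population ones with perturbed radii, on compact spaces and with constants that depend on the loss class. Wu et al. (2022) obtain upper confidence bounds on the true risk for general risk functionals, building on the exact reduction for affine decision rules.

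We show that concentration of the risk factors can take the place of structure in $g$. Let $g$ be upper semicontinuous, and let $P$ satisfy the transport inequality $T_1(\sigma)$, as does a Gaussian law with covariance at most $\sigma^2I$ in any dimension. Theorem 1 gives one univariate problem that bounds the multivariate one from both sides, for all monotone risk functionals, with radius error
$$\sigma\Big(\sqrt{2\log(1+\varepsilon/\sigma)}+11\sqrt p\Big).$$
Thus every such aggregation function admits a univariate reduction whose relative radius error vanishes as $\varepsilon/\sigma\to\infty$. Theorem 2 shows that no integral constraint on the quantile function achieves a smaller order.

For smaller radii we use $N$ univariate problems with a common budget, one for each sampled scenario. Under $T_p(\sigma)$ with $p\in[1,2]$, and for $\varepsilon\le\sigma N$, Theorem 3 bounds the radius error with high probability by
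$$\sigma N^{-1/2}+\sigma\big(\varepsilon/\sigma N\big)^{1/(p+1)},$$
up to logarithms and an absolute constant. For $p=2$ and a fixed radius this is a cube-root rate. Theorem 4 shows that, for $\varepsilon\ge\sigma N^{-1/2}$, no procedure based on $N$ scenarios improves it by more than logarithms.

Theorem 5 treats arbitrary reference laws and Bregman-Wasserstein (BW) uncertainty, for continuous $g$. It approximates the entire image, with an error in probability levels rather than in the radius, and so applies to non-monotone risk functionals as well.

All bounds use $g$ only through the distances, or transport costs, from points to its level sets. Computing these is a deterministic problem in $\mathbb R^n$. The distances in Section 3 solve convex programs when $g$ is concave, and we make no claim about their complexity in general.

Section 2 sets up the notation. Section 3 contains the bounds for Wasserstein uncertainty and their optimality, and Section 4 treats BW uncertainty. Section 5 specializes the results to signed Choquet integrals.

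## 2. Multivariate Wasserstein Uncertainty

Fix a norm on $\mathbb R^n$ and an order $p\in[1,\infty)$. Let $W_p$ be the associated Wasserstein distance and $\mathcal U_\varepsilon(\mu):=\{Q:W_p(Q,\mu)\le\varepsilon\}$. We write $\mu f:=\int f\,d\mu$. The letters $C,c$ denote positive absolute constants that may change from line to line.

For laws on $\mathbb R$, write $\nu\preceq\nu'$ if their quantile functions satisfy $F_\nu^{-1}\le F_{\nu'}^{-1}$. A law-invariant risk functional is a map $\rho$ from such laws to $[-\infty,\infty]$. It is *monotone* if it preserves $\preceq$. A monotone functional given on a smaller domain is extended by $\inf\{\rho(\nu'):\nu'\succeq\nu\}$. Examples are the Value-at-Risk, the Expected Shortfall and all distortion risk measures, concave or not.

**Assumption 1.** The aggregation function $g:\mathbb R^n\to\mathbb R$ is upper semicontinuous.

**Definition 1 (Aggregate Uncertainty Sets).** For $\varepsilon\ge0$, let
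$$\mathcal D_\varepsilon(\mu):=\{\nu:\ \nu\preceq g_\#Q\text{ for some }Q\in\mathcal U_\varepsilon(\mu)\}.$$

For monotone $\rho$, the inner value of (1) is the supremum of $\rho$ over $\mathcal D_\varepsilon(P)$. Sets with negative radius are empty, and $\sup\emptyset=-\infty$.

Let $D_t(x)$ be the distance from $x$ to $\{g\ge t\}$, with $D_t=\infty$ if this set is empty. It is non-decreasing in $t$ and, when finite, 1-Lipschitz in $x$. Define
$$\tau_\mu(\nu):=\inf_{X\sim\mu,\ T\sim\nu}\mathbb E[D_T(X)^p]^{1/p}.$$
For a bounded, continuous, non-decreasing $f:\mathbb R\to\mathbb R$ and $\kappa>0$, define
$$G_{f,\kappa}(x):=\sup_y\{f(g(y))-\kappa\|x-y\|^p\}=\sup_t\{f(t)-\kappa D_t(x)^p\}.$$
Distances to a single level set are familiar from robust chance constraints (Chen et al. 2024). Using all levels gives a multi- to one-dimensional transport problem in the sense of Chiappori et al. (2017).

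**Lemma 1 (Representation).** *Let $\mu,\mu'$ be laws on $\mathbb R^n$ and $\nu$ a law on $\mathbb R$.*

*i) $\nu\in\mathcal D_\varepsilon(\mu)$ if and only if $\tau_\mu(\nu)\le\varepsilon$.*

*ii) $\tau_\mu(\nu)\le\tau_{\mu'}(\nu)+W_p(\mu,\mu')$.*

*iii) $\kappa\,\tau_\mu(\nu)^p=\sup_f\{\nu f-\mu G_{f,\kappa}\}$, where $f$ ranges over bounded, continuous, non-decreasing functions.*

**Proof.** By Assumption 1 and compactness of balls, $(x,t)\mapsto D_t(x)$ is lower semicontinuous. Hence the infimum defining $\tau_\mu$ is attained. Given an optimal pair $(X,T)$ of finite cost, let $Y$ be a measurably chosen point of $\{g\ge T\}$ nearest to $X$. Then $g(Y)\ge T$ and $\|X-Y\|=D_T(X)$. Conversely, if $\nu\preceq g_\#Q$, extend an optimal coupling $(X,Y)$ of $\mu$ and $Q$ by a variable $T\sim\nu$ with $T\le g(Y)$. Then $D_T(X)\le\|X-Y\|$. This proves i). Part ii) follows by gluing couplings and Minkowski's inequality.

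By Kantorovich duality (Villani 2009, Theorem 5.10), $\kappa\tau_\mu(\nu)^p$ is the supremum of $\nu f-\mu\psi$ over bounded continuous pairs with $f(t)-\psi(x)\le\kappa D_t(x)^p$. Replacing $f(t)$ by $\sup_{s\le t}f(s)$ preserves the constraint, so we may take $f$ non-decreasing. The constraint then reads $\psi\ge G_{f,\kappa}$, which gives "$\le$" in iii). The reverse inequality follows by integrating $f(T)-G_{f,\kappa}(X)\le\kappa D_T(X)^p$. ∎

**Definition 2 (Transport Inequality).** A law $P$ with finite $p$-th moment satisfies $T_p(\sigma)$ if $W_p(Q,P)\le\sigma\sqrt{2\,\mathrm{KL}(Q\|P)}$ for all $Q$, where KL is the Kullback-Leibler divergence.

Clearly $T_p(\sigma)$ implies $T_{p'}(\sigma)$ for $p'\le p$. We use three known facts.

- **(F1)** Under $T_1(\sigma)$, every 1-Lipschitz $\varphi$ satisfies $P(\varphi-P\varphi\ge u)\le e^{-u^2/2\sigma^2}$ for $u\ge0$ (Bobkov and Götze 1999).
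- **(F2)** Under $T_p(\sigma)$ with $p\in[1,2]$, the product $P^{\otimes N}$ satisfies $T_p(\sigma/\sqrt N)$ for the metric $(\frac1N\sum_i\|x_i-x_i'\|^p)^{1/p}$ (Marton 1996, Talagrand 1996, Djellout et al. 2004). Apply (F1) to the distance from a set of probability at least $1/2$. It follows that, with probability at least $1-\delta$, a sample is within $2\sigma\sqrt{\log(e/\delta)/N}$ of some point of that set.
- **(F3)** For the Euclidean norm, the standard Gaussian law and its 1-Lipschitz images satisfy $T_2(1)$ (Talagrand 1996, Djellout et al. 2004).

Strongly log-concave laws also satisfy $T_2$ with a dimension-free constant (Otto and Villani 2000). By Pinsker's inequality, every law whose support has diameter $2\sigma$ satisfies $T_1(\sigma)$. Heavy-tailed laws satisfy no such inequality, but they are covered by Section 4.

## 3. DRO with Wasserstein Uncertainty

In this section we prove two-sided inclusions for $\mathcal D_\varepsilon(P)$, first with one univariate set and then with $N$ of them. By scaling, we take $\sigma=1$ in all proofs.

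### 3.1. Bounds by One Univariate Problem

Let $m(t):=PD_t$ be the mean distance from the risk factors to $\{g\ge t\}$. The function $m$ is non-decreasing and left-continuous, and $m(t)\to0$ as $t\to-\infty$. Define
$$\mathcal V_\varepsilon:=\Big\{\nu:\ \int_0^1m\big(F_\nu^{-1}(u)\big)^p\,du\le\varepsilon^p\Big\}.$$
Thus the law of $Z$ belongs to $\mathcal V_\varepsilon$ exactly when $m(Z)$ lies in the univariate Wasserstein ball of radius $\varepsilon$ around $0$.

Each $D_t$ concentrates around $m(t)$. An adversary may, however, choose $t$ depending on the scenario, so we need a uniform statement.

**Lemma 2.** *Let $P$ satisfy $T_1(1)$. For $\eta\in(0,1]$, put*
$$b_\eta(x):=\sup_{t:\,m(t)<\infty}\big(|D_t(x)-m(t)|-\eta\,m(t)\big)_+ .$$
*Then $P(b_\eta>1+u)\le(5/\eta)\,e^{-u^2/2}$ for all $u\ge0$.*

**Proof.** For each integer $k\ge0$ such that $I_k:=\{t:k\le m(t)<k+1\}$ is non-empty, let $\overline D_k:=\sup_{t\in I_k}D_t$ and $\underline D_k:=\inf_{t\in I_k}D_t$. These are monotone limits, so they are 1-Lipschitz with means in $[k,k+1]$. For $t\in I_k$,
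$$|D_t-m(t)|-\eta\,m(t)\le\max\{\overline D_k-P\overline D_k,\ P\underline D_k-\underline D_k\}+1-\eta k.$$
By (F1),
$$P(b_\eta>1+u)\le2\sum_{k\ge0}e^{-(u+\eta k)^2/2}\le2e^{-u^2/2}\big(1+\eta^{-1}\sqrt{\pi/2}\big)\le(5/\eta)\,e^{-u^2/2}.\qquad∎$$

**Theorem 1 (Univariate reduction).** *Let $P$ satisfy $T_1(\sigma)$ and let $p\in[1,\infty)$. For $\varepsilon\ge0$, set*
$$\Delta_0(\varepsilon):=\sigma\Big(\sqrt{2\log(1+\varepsilon/\sigma)}+11\sqrt p\Big).$$
*Then*
$$\mathcal D_\varepsilon(P)\subseteq\mathcal V_{\varepsilon+\Delta_0(\varepsilon)}\qquad\text{and}\qquad\mathcal V_\varepsilon\subseteq\mathcal D_{\varepsilon+\Delta_0(\varepsilon)}(P).$$

**Proof.** Take $\eta=1/(2+\varepsilon)$, $b=b_\eta$ and $A=\sqrt{2\log(1+\varepsilon)}$. By Lemma 2, $(b-1)_+^2$ is stochastically dominated by $2\log(5/\eta)+2\xi$, where $\xi$ is standard exponential. Since $\|\xi\|_p\le p$ and $5/\eta\le10(1+\varepsilon)$,
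$$\|b\|_{L^p(P)}\le1+\sqrt{2\log10}+A+\sqrt{2p}\le A+4.6\sqrt p.$$
If $\nu$ charges $\{m=\infty\}$, it belongs to none of the sets in the statement. Otherwise, apply Minkowski's inequality to $(1-\eta)m(T)\le D_T(X)+b(X)$ and to $D_T(X)\le(1+\eta)m(T)+b(X)$. This gives
$$(1-\eta)\|m\|_{L^p(\nu)}-\|b\|_{L^p(P)}\le\tau_P(\nu)\le(1+\eta)\|m\|_{L^p(\nu)}+\|b\|_{L^p(P)}.$$
If $\nu\in\mathcal V_\varepsilon$, then $\tau_P(\nu)\le\varepsilon+1+A+4.6\sqrt p$. If $\tau_P(\nu)\le\varepsilon$, then, using $A\le0.7(1+\varepsilon)$,
$$\|m\|_{L^p(\nu)}\le\Big(1+\frac1{1+\varepsilon}\Big)\big(\varepsilon+A+4.6\sqrt p\big)\le\varepsilon+A+1.7+9.2\sqrt p.$$
Both inclusions follow from Lemma 1 i). ∎

**Proposition 1 (Worst-case risks).** *Under the assumptions of Theorem 1, every monotone law-invariant $\rho$ satisfies*
$$\sup_{\nu\in\mathcal V_{\varepsilon-\Delta_0(\varepsilon)}}\rho(\nu)\le\sup_{Q\in\mathcal U_\varepsilon(P)}\rho(g_\#Q)\le\sup_{\nu\in\mathcal V_{\varepsilon+\Delta_0(\varepsilon)}}\rho(\nu).$$

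**Proof.** Apply Theorem 1 and use that $\Delta_0$ is non-decreasing. ∎

As $\Delta_0$ does not depend on $g$, the bounds pass to the infimum over actions in (1). They are informative when $\varepsilon\gg\sigma$. For example, take $n$ independent Gaussian factors with variance $\sigma^2$ and the Euclidean norm. Allowing each factor to move by a fixed fraction of $\sigma$ requires $\varepsilon$ of order $\sigma\sqrt n$. The relative radius error is then $O(\sqrt{\log n/n})$, uniformly in $g$.

Next, we show that the logarithm is necessary. For an integer $k\ge1$ and $w>0$, put $a_j:=2w(k+j)$ and define on Euclidean $\mathbb R^k$ the 2-Lipschitz function
$$g(y):=\max_{1\le j\le k}\min\{a_j,(2y_j-a_j)_+\}.\tag{2}$$
Then $\{g\ge a_j\}=\bigcup_{i\ge j}\{y_i\ge a_j+w(i-j)\}$, and therefore
$$D_0(x)=0,\qquad D_{a_j}(x)=a_j-x_j\qquad\text{for }x\in[0,w]^k.\tag{3}$$

**Theorem 2 (Optimality of the univariate reduction).** *For each $p\ge1$ there is $c_p>0$ with the following property. For all sufficiently large $\varepsilon/\sigma$, there are a law $P$ on a Euclidean space satisfying $T_2(\sigma)$ and a Lipschitz $g$ such that every functional*
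$$\tilde\tau(\nu)=\Big(\int_0^1\psi\big(u,F_\nu^{-1}(u)\big)\,du\Big)^{1/p},\qquad\psi\ge0\text{ measurable},$$
*satisfies $|\tilde\tau(\nu)-\tau_P(\nu)|\ge c_p\,\sigma\sqrt{\log(\varepsilon/\sigma)}$ for some $\nu\in\mathcal D_\varepsilon(P)$.*

**Proof.** Let $\Phi$ be the standard normal cdf. Let $w=\Phi^{-1}(1-1/k)$, with $k$ maximal such that $\bar a:=4wk\le\varepsilon$. Then $w\sim\sqrt{2\log\varepsilon}$. Take $g$ from (2) and $X_j=\min\{(Z_j)_+,w\}$, where $Z$ is standard Gaussian. By (F3), the law $P$ of $X$ satisfies $T_2(1)$. By (3), every law on $\{a_1,\dots,a_k\}$ has $\tau_P\le\bar a$.

We define two families of $2k-1$ laws through their quantile functions on the intervals $(i/k,(i+1)/k]$, $i=0,\dots,k-1$.

- Family $\mathsf A$ consists of $i\mapsto a_{[l+i]}$ for $l=2-k,\dots,k$, where $[\cdot]$ is the projection onto $[1,k]$.
- Family $\mathsf B$ consists of the $k$ constants $a_j$ and, for $l=1,\dots,k-1$, the function equal to $a_1$ for $i<l$ and to $a_k$ for $i\ge l$.

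For each $i$, both families list $a_1,\dots,a_k$ once, together with $k-1-i$ further copies of $a_1$ and $i$ further copies of $a_k$. Hence $\sum_{\mathsf A}\tilde\tau^p=\sum_{\mathsf B}\tilde\tau^p$. Likewise, the $p$-th moments have the same sum $\Sigma$ in both families.

The events $E_j=\{X_j=w,\ X_i<w\text{ for all }i\ne j\}$ are disjoint and have probability in $[1/(ek),1/k]$. Each atom of a law in $\mathsf A$ has mass at least $1/k$, so we can couple with $T=a_j$ on $E_j$ for every atom $a_j$. The laws in $\mathsf A$ have $k^2$ atoms in total. Since $a_j-w\ge\bar a/2$, (3) gives
$$\sum_{\mathsf A}\tau_P^p\le\Sigma-\frac ke\,p\,w\,(\bar a/2)^{p-1}.$$
A law in $\mathsf B$ has at most two atoms, and $\mathbb EX_j\le1/2$. From $(a_j-x_j)^p\ge a_j^p-p\bar a^{p-1}x_j$ we get
$$\sum_{\mathsf B}\tau_P^p\ge\Sigma-2kp\,\bar a^{p-1}.$$
Let $\Delta$ be the largest value of $|\tilde\tau-\tau_P|$ on the two families. If $\Delta>\bar a$, we are done. Otherwise $|\tilde\tau^p-\tau_P^p|\le p(2\bar a)^{p-1}\Delta$ for each of the fewer than $4k$ laws. Comparing the two sums yields $\Delta\ge4^{-p}w/e-1$. ∎

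Theorem 2 covers $\mathcal V_\varepsilon$. Since comonotonic couplings are optimal on the line, it also covers every univariate Wasserstein problem with a non-decreasing aggregation function, whatever its reference law.

### 3.2. Bounds by Several Univariate Problems

Let $P_N$ be the empirical law of independent scenarios $X_1,\dots,X_N\sim P$. By Lemma 1, $\mathcal D_\varepsilon(P_N)$ consists of the mixtures $\frac1N\sum_i\nu_i$ of univariate laws such that
$$\frac1N\sum_{i=1}^N\int D_t(X_i)^p\,\nu_i(dt)\le\varepsilon^p.$$
These are $N$ constraints of the type that defines $\mathcal V_\varepsilon$, sharing one budget. Throughout, $L:=\log(eN)$.

**Theorem 3 (Reduction to $N$ scenarios).** *Let $p\in[1,2]$, let $P$ satisfy $T_p(\sigma)$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\varepsilon\in[0,\sigma N]$,*
$$\mathcal D_\varepsilon(P)\subseteq\mathcal D_{\varepsilon+\Delta_N(\varepsilon)}(P_N)\qquad\text{and}\qquad\mathcal D_\varepsilon(P_N)\subseteq\mathcal D_{\varepsilon+\Delta_N(\varepsilon)}(P),$$
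*where, for an absolute constant $C$,*
$$\Delta_N(\varepsilon):=C\sigma\bigg\{\Big(\frac{L^5+\log(1/\delta)}N\Big)^{1/2}+\Big(\frac{L^5\varepsilon}{\sigma N}\Big)^{1/(p+1)}\bigg\}.$$

The proof compares $P_NG_{f,\kappa}$ with $PG_{f,\kappa}$ for all $f$ at once, and pays for the sampling error by changing $\kappa$ slightly. If only finitely many transport distances are allowed, the level sets of $G_{f,\kappa}$ form a small class, whatever $f$, $g$ and $n$ are. We therefore work with successively finer grids of distances.

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1). Suppose a class of sets picks out at most $S$ subsets of any $2N$ points, and $\beta^2\ge4\log(8S/\alpha)/N$. Then, with probability at least $1-\alpha$, every $A$ in the class satisfies
$$|P_N(A)-P(A)|\le\beta\sqrt{P(A)}+\beta^2.\tag{4}$$

**Proof of Theorem 3.** *Step 1: Good samples.* Let $\eta_0=1/(100N^2)$ and $b=b_{\eta_0}$. By Lemma 2 there is $B=C\sqrt L\ge1$ with
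$$P(b>B)\le\frac1{4N},\qquad P\big[(b^p-B^p)_+\big]\le\frac1N.$$
Let $k$ be the least integer with $\bar s:=2^k/N\ge8B^2/\eta_0^2$, so that $k\le CL$. For $j\ge0$ and $s>0$, define
$$\mathcal S_j:=\{2^{i/2^j}/N:\ i=0,\dots,2^jk\},\qquad g^s(x):=\max\{g(y):\|y-x\|^p\le s\}.$$
Let $\mathcal C_j$ be the class of sets $\bigcup_{s\in\mathcal S_j}\{g^s>t_s\}$ with $t_s\in[-\infty,\infty]$. These classes increase with $j$ and contain $\mathbb R^n$. Differences of two sets in $\mathcal C_j$ pick out at most $(2N+1)^{2|\mathcal S_j|}$ subsets of $2N$ points.

Call a sample *good* if $b(X_i)\le B$ for all $i$ and if, for every $j$, (4) holds for all such differences with
$$\beta^2=\beta_j^2:=C\,2^jL^2/N.$$
Take $\alpha=2^{-j-3}$ and $C\ge1$ large. A union bound shows that a sample is good with probability at least $1/2$.

In Steps 2–5 we fix a good sample, a number $\eta\in[\eta_0,1/50]$, and a function $f$ as in Lemma 1 iii). With $\bar N:=N/L^5$, put
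$$\mathcal E:=\eta^{1-p}\bar N^{-p/2}+\eta^{-p}\bar N^{-1}.$$

*Step 2: Changing the multiplier.* For $i=0,\dots,8$, let
$$\kappa_i:=1-3i\eta,\qquad G_i:=G_{f,\kappa_i},\qquad\Gamma_i:=\sup_t\{f(t)-\kappa_im(t)^p\},$$
and let $\lambda:=2\eta^{1-p}$. The map $\kappa\mapsto G_{f,\kappa}(x)$ is convex and non-increasing, so $G_0\le\dots\le G_8$.

For $u,z\ge0$, convexity and $p\le2$ give $(u+z)^p\le(1+\eta)u^p+\lambda z^p$. Moreover, $\kappa_{i+1}\le(1-3\eta)\kappa_i$ and $(1-3\eta)(1+\eta)\le(1-\eta)^2$. Hence, for $u'\ge0$,
$$(1-\eta)u'\le u+z\quad\Longrightarrow\quad\kappa_{i+1}(u')^p\le\kappa_iu^p+\lambda z^p.$$
We apply this to $D_t(x)$ and $m(t)$, in both orders, with $z=b(x)$. We also apply it to $D_t(x)$ and $D_t(x')$ with $z=\|x-x'\|$. This gives
$$G_i\le\Gamma_{i+1}+\lambda b^p,\qquad\Gamma_i\le G_{i+1}+\lambda b^p,\tag{5}$$
$$G_i(x)\le G_{i+1}(x')+\lambda\|x-x'\|^p.\tag{6}$$

*Step 3: Discretizing the distance.* Let $\Lambda:=\lambda B^p$ and $r:=\lambda(b^p-B^p)_++1/N$. Then $Pr\le C\mathcal E$ and $P_Nr=1/N\le\mathcal E$. By (5),
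$$G_2\le\Gamma_3+\Lambda+r,\qquad\Gamma_3-\Lambda\le G_4+r.\tag{7}$$
Let $J\le CL$ be the least integer with $2^{-J}\le\eta$. For $0\le j\le J$, let $H_j(x)$ be the projection of
$$\max_{s\in\mathcal S_j}\{f(g^s(x))-\kappa_3s\}$$
onto $[\Gamma_3-\Lambda,\Gamma_3+\Lambda]$. Then $H_0\le\dots\le H_J$, and every set $\{H_j>a\}$ belongs to $\mathcal C_j$. We claim that
$$G_{f,\kappa_2+2^{-j}}-r\le H_j\le G_4+r.\tag{8}$$

The upper bound follows from (7), since the maximum above is at most $G_3$. For the lower bound, fix $x,y$, and put $z=\|x-y\|^p$ and $V=f(g(y))-(\kappa_2+2^{-j})z$. By (7), $V\le\Gamma_3+\Lambda+r(x)$. If $z\le\bar s$, there is $s\in\mathcal S_j$ with $z\le s\le(1+2^{-j})z+1/N$, and then $V\le f(g^s(x))-\kappa_3s+1/N$. If $z>\bar s$, then $2^{-j}z\ge\eta_0\bar s/2\ge2\Lambda$, so
$$V\le G_2(x)-2\Lambda\le\Gamma_3-\Lambda+r(x).$$
In both cases $V\le H_j(x)+r(x)$, which proves (8).

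In particular, $H:=H_J$ satisfies
$$G_1-r\le H\le G_4+r.\tag{9}$$
Put $U:=H+r-G_0$, so that $U\ge G_1-G_0\ge0$. By monotonicity and convexity in $\kappa$,
$$G_{f,\kappa_2+2^{-j}}\ge G_{f,\kappa_0+2^{-j}}\ge G_0-\frac{2^{-j}}{3\eta}(G_1-G_0).$$
Together with (8) and $2^{-j}>\eta/2$, this yields
$$0\le H-H_j\le\Big(1+\frac{2^{-j}}{3\eta}\Big)U\le\frac{3\cdot2^{-j}}\eta\,U.\tag{10}$$

*Step 4: The sampling error.* We have $H_{j+1}-H_j=\int\mathbb 1\{H_j\le a<H_{j+1}\}\,da$, where $a$ ranges over an interval of length $2\Lambda$. By (4) and the Cauchy-Schwarz inequality,
$$|(P_N-P)(H_{j+1}-H_j)|\le\beta_{j+1}\sqrt{2\Lambda\,P(H_{j+1}-H_j)}+2\Lambda\beta_{j+1}^2.$$
Inserting (10) and summing over $j<J$ gives
$$|(P_N-P)(H-H_0)|\le CL^2\sqrt{\frac{\Lambda\,PU}{\eta N}}+\frac{CL^2\Lambda}{\eta N}.\tag{11}$$

We bound the error for $H_0$ by a change of measure. Let
$$\zeta(u):=\beta_0\Big(\sqrt{\min\{u,1-u\}+\beta_0^2}-\beta_0\Big),\qquad u\in[0,1].$$
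Then $\zeta(0)=\zeta(1)=0$, $|\zeta'|\le1/2$, and
$$\int_0^1\zeta'(u)^2\,du=\frac{\beta_0^2}2\log\Big(1+\frac1{2\beta_0^2}\Big)\le\frac{CL^3}N.$$
Let $X\sim P$, and let $\xi$ be uniform on $(0,1)$ such that $H_0(X)$ is a non-increasing function of $\xi$. Put $v(x):=\mathbb E[\zeta'(\xi)\mid X=x]$. Then
$$Pv=0,\qquad|v|\le\tfrac12,\qquad Pv^2\le CL^3/N,\qquad P\big[v\,\mathbb 1\{H_0>a\}\big]=\zeta\big(P(H_0>a)\big).$$
Applying (4) to $\{H_0>a\}$ and to its complement bounds the sampling error of this set by $\zeta(P(H_0>a))+2\beta_0^2$. Integrating over $a$ gives
$$|(P_N-P)H_0|\le P(vH_0)+4\Lambda\beta_0^2.\tag{12}$$
By (10) and $H-H_0\le2\Lambda$, we also have $|P(v(H-H_0))|\le\sqrt{Pv^2}\sqrt{6\Lambda\,PU/\eta}$. Up to a constant, this is at most the first term on the right of (11).

Now combine (11) and (12). Using $\sqrt{yz}\le(y+z)/2$ and $L^4\Lambda/(\eta N)\le C\mathcal E$, we obtain
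$$|(P_N-P)H|\le P(vH)+\tfrac12PU+C\mathcal E.\tag{13}$$

*Step 5: Absorbing the error.* The laws $Q_\pm:=(1\pm2v)P$ satisfy $Q_\pm r\le2Pr$ and $\mathrm{KL}(Q_\pm\|P)\le4Pv^2$. By $T_p(1)$, we get $\lambda W_p(Q_\pm,P)^p\le C\mathcal E$. Integrating (6) against optimal couplings and using (9) gives
$$Q_+H\le PG_5+C\mathcal E,\qquad Q_-H\ge PG_0-C\mathcal E.$$
Note that $P(vH)=\frac12(Q_+H-PH)=\frac12(PH-Q_-H)$ and $PU=PH-PG_0+Pr$. Hence (13) implies
$$P_NH\ge\tfrac12Q_-H+\tfrac12PG_0-C\mathcal E\ge PG_0-C\mathcal E,$$
$$P_NH\le PH+\tfrac12Q_+H-\tfrac12PG_0+C\mathcal E\le\tfrac32PG_5-\tfrac12PG_0+C\mathcal E.$$
Convexity in $\kappa$ gives $\frac32G_5-\frac12G_0\le G_8$. Using (9) again, we conclude that
$$PG_0\le P_NG_8+C\mathcal E\qquad\text{and}\qquad P_NG_0\le PG_8+C\mathcal E.$$
This holds for every $f$. By Lemma 1 iii), every law $\nu$ satisfies
$$(1-24\eta)\max\{\tau_P(\nu),\tau_{P_N}(\nu)\}^p\le\min\{\tau_P(\nu),\tau_{P_N}(\nu)\}^p+C\mathcal E.\tag{14}$$

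*Step 6: Conclusion.* By (F2), with probability at least $1-\delta$ there is a good sample whose empirical law $P_N'$ satisfies $W_p(P_N,P_N')\le d:=2\sqrt{\log(e/\delta)/N}$. We work on this event. For $\varepsilon\in[0,N]$, put
$$\Delta:=\bar N^{-1/2}+(\varepsilon/\bar N)^{1/(p+1)},\qquad R:=\varepsilon+\Delta,\qquad\eta:=\frac\Delta{50R}\in[\eta_0,1/50].$$
Since $\bar N\ge c$ and $p\le2$, we have $R/\bar N\le C\Delta^{p+1}$. Also $\bar N^{-p/2}\le\Delta^p$. These two bounds give $\mathcal E\le C\eta R^p$.

Suppose that $\tau_P(\nu)\le\varepsilon$ or $\tau_{P_N}(\nu)\le\varepsilon$. By Lemma 1 ii), the smaller of $\tau_P(\nu)$ and $\tau_{P_N'}(\nu)$ is at most $\varepsilon+d$. By (14) for $P_N'$, the larger is at most
$$(1+C\eta)(R+d)\le\varepsilon+C(\Delta+d).$$
Using Lemma 1 ii) once more, both $\tau_P(\nu)$ and $\tau_{P_N}(\nu)$ are at most $\varepsilon+\Delta_N(\varepsilon)$. Lemma 1 i) completes the proof. ∎

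**Proposition 2 (Worst-case risks from $N$ scenarios).** *On the event of Theorem 3, for all $\varepsilon\in[0,\sigma N]$ and all monotone law-invariant $\rho$,*
$$\sup_{\nu\in\mathcal D_{\varepsilon-\Delta_N(\varepsilon)}(P_N)}\rho(\nu)\le\sup_{Q\in\mathcal U_\varepsilon(P)}\rho(g_\#Q)\le\sup_{\nu\in\mathcal D_{\varepsilon+\Delta_N(\varepsilon)}(P_N)}\rho(\nu).$$

**Proof.** Apply Theorem 3 and use that $\Delta_N$ is non-decreasing. ∎

Both $\rho$ and $\varepsilon$ may be chosen after seeing the scenarios. For a finite set of actions $\mathcal A$, replacing $\delta$ by $\delta/|\mathcal A|$ gives the same bounds for the full problem (1).

For $p>1$ and a fixed radius, $\Delta_N$ decays more slowly than $N^{-1/2}$. The reason is that an adversary can move a small mass a long way, and the cost of doing so depends on rare scenarios. No other use of the data avoids this.

**Theorem 4 (Minimax optimality).** *Let $p\in[1,2]$ and $\sigma N^{-1/2}\le\varepsilon\le\sigma N$. There is a Lipschitz $g$ on a Euclidean space with the following property. Let $\tilde\tau$ be any estimator based on $N$ scenarios. Suppose that, under every $P$ satisfying $T_2(\sigma)$, with probability at least $0.95$,*
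$$|\tilde\tau(\nu)-\tau_P(\nu)|\le\Delta\qquad\text{for all }\nu\in\mathcal D_\varepsilon(P).$$
*Then*
$$\Delta\ge c\,\sigma\max\Big\{N^{-1/2},\ L^{-1/2}\Big(\frac\varepsilon{\sigma N}\Big)^{1/(p+1)}\Big\}.$$

**Proof.** It suffices to give one $g$ for each term.

For the first term, take $g(y)=y$ on $\mathbb R$, $P=\nu=\mathcal N(0,1)$ and $P'=\mathcal N(-N^{-1/2},1)$. Then $\tau_P(\nu)=0$ and $\tau_{P'}(\nu)=N^{-1/2}\le\varepsilon$. The two laws of the sample have total variation distance $2\Phi(1/2)-1<0.4$. Hence both guarantees hold for some outcome, and $2\Delta\ge N^{-1/2}$.

For the second term, let $k=\lfloor N(\varepsilon/4N)^{p/(p+1)}\rfloor\le N$. If $k=0$, the first term dominates up to a constant, so assume $k\ge1$. Let $z=\Phi^{-1}(1-1/(8N))$ and $w=1/z$. Then $cL^{-1/2}\le w\le1$. Take $g$ from (2). For $\omega\in\{0,1\}^k$, let $P_\omega$ be the law of
$$X_j=\omega_j\min\{(Z_j-z)_+,w\},\qquad j=1,\dots,k,$$
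with $Z$ standard Gaussian. By (F3), $P_\omega$ satisfies $T_2(1)$.

The events $E_j=\{Z_j\ge z+w,\ Z_i<z+w\text{ for all }i\ne j\}$ are disjoint and have a common probability $\theta$. The normal hazard rate at $s>0$ is at most $s+1/s$, so $1-\Phi(z+w)\ge e^{-3}/(8N)$. As $k\le N$, it follows that $c/N\le\theta\le1/N$.

Draw $\omega$ uniformly and a sample from $P_\omega$. Then draw $\omega'$ from the conditional law of $\omega$ given the sample, conditionally independently of $\omega$. The guarantees for $P_\omega$ and for $P_{\omega'}$ hold together with probability at least $0.9$.

Coordinate $j$ vanishes in all scenarios if $\omega_j=0$, and it does so with probability $\pi\ge7/8$ if $\omega_j=1$. The coordinates are independent, so $\mathbb P(\omega_j\ne\omega_j')=\pi/(1+\pi)\ge1/3$. By Markov's inequality for the number of agreements, $\omega$ and $\omega'$ differ in at least $k/6$ places with probability at least $1/5$. Hence, after possibly exchanging $\omega$ and $\omega'$, there is an outcome for which both guarantees hold and $S:=\{j:\omega_j=1,\ \omega_j'=0\}$ has at least $k/12$ elements.

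Let $\nu$ put mass $\theta$ at $a_j$ for each $j\in S$, and the remaining mass at $0$. Use (3), and under $P_\omega$ take the coupling with $T=a_j$ on $E_j$. This gives
$$\tau_{P_{\omega'}}(\nu)^p=\theta\sum_{j\in S}a_j^p,\qquad\tau_{P_\omega}(\nu)^p\le\theta\sum_{j\in S}(a_j-w)^p\le\Big(1-\frac1{4k}\Big)^p\tau_{P_{\omega'}}(\nu)^p.$$
Both values of $\tau$ are at most $4k(k/N)^{1/p}\le\varepsilon$. Therefore
$$2\Delta\ge\frac{\tau_{P_{\omega'}}(\nu)}{4k}\ge\frac w2\Big(\frac{\theta k}{12}\Big)^{1/p}\ge cL^{-1/2}\Big(\frac\varepsilon N\Big)^{1/(p+1)}.\qquad∎$$

## 4. DRO with Bregman-Wasserstein Uncertainty

We now drop all assumptions on $P$ and allow asymmetric costs. Let $\mathcal X\subseteq\mathbb R^n$ be open and convex. Let $\mathsf c:\mathcal X^2\to[0,\infty)$ be continuous, zero on the diagonal, and convex in its second argument. Examples are $\|x-y\|^p$ for any $p\ge1$ and the Bregman cost
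$$\mathsf c(x,y)=\phi(y)-\phi(x)-\nabla\phi(x)\cdot(y-x)$$
for any convex differentiable generator $\phi$, separable or not. For $\varepsilon>0$, consider the exact image
$$\mathcal I_\varepsilon(\mu):=\Big\{g_\#Q:\ \inf_{X\sim\mu,\ Y\sim Q}\mathbb E[\mathsf c(X,Y)]\le\varepsilon\Big\}.$$
Let $d_K(\nu,\nu'):=\sup_t|F_\nu(t)-F_{\nu'}(t)|$, and let $d_H$ be the induced Hausdorff distance between sets of laws. The next result is an analogue of the Dvoretzky-Kiefer-Wolfowitz inequality for the whole set $\mathcal I_\varepsilon$.

**Theorem 5 (Arbitrary reference laws).** *Let $g:\mathcal X\to\mathbb R$ be continuous, $P$ any law on $\mathcal X$, $\varepsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$d_H\big(\mathcal I_\varepsilon(P_N),\mathcal I_\varepsilon(P)\big)\le\alpha_N:=\frac{C+\sqrt{\log(1/\delta)/2}}{\sqrt N},$$
*where $C$ is an absolute constant.*

The proof transfers entropy bounds from univariate functions to their cost transforms, as Hundrieser et al. (2024) do for empirical transport costs. Here the ordering of the level sets of $g$ replaces regularity of the cost in the univariate variable.

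We use the following case of Lemma 3.4.2 of van der Vaart and Wellner (1996). Suppose a class of $[0,1]$-valued functions $H$ satisfies $PH^2<s^2\le4$ and has $L^2(P)$ bracketing entropy at most $Cu^{-3/2}$ at every scale $u$. Then
$$\mathbb E\sup_H|(P_N-P)H|\le C\big(s^{1/4}N^{-1/2}+s^{-3/2}N^{-1}\big).\tag{15}$$
The suprema below are over Borel-parametrized families and hence universally measurable.

**Proof.** Rescale the cost so that $\varepsilon=1$.

*Step 1: Duality.* Let $\mathcal F$ be the set of step functions $f:\mathbb R\to[0,1]$ with finitely many steps and total variation at most 1. Put
$$R_\mu(f):=\sup_{\nu\in\mathcal I_1(\mu)}\nu f,\qquad\Xi:=\sup_{f\in\mathcal F}|R_{P_N}(f)-R_P(f)|.$$
We claim that the Hausdorff distance is at most $\Xi$. Let $(\mu_1,\mu_2)$ be either ordering of $(P,P_N)$, let $\nu\in\mathcal I_1(\mu_1)$, and let $\alpha>0$. Using quantiles of $\nu$, choose finitely many open or closed lower half-lines $A_l$ such that
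$$d_K(\nu,\nu')\le\alpha+\max_l|\nu(A_l)-\nu'(A_l)|\qquad\text{for all }\nu'.$$
The set $\mathcal I_1(\mu_2)$ is convex. By separation in finite dimensions,
$$\inf_{\nu'\in\mathcal I_1(\mu_2)}\max_l|\nu(A_l)-\nu'(A_l)|=\sup_{\|z\|_1\le1}\ \inf_{\nu'\in\mathcal I_1(\mu_2)}(\nu-\nu')\Big(\sum_lz_l\mathbb 1_{A_l}\Big)\le\Xi,$$
because $\sum_lz_l\mathbb 1_{A_l}$ belongs to $\mathcal F$ up to an additive constant. Letting $\alpha\to0$ proves the claim.

In this proof, let $G_{f,\lambda}(x):=\sup_y\{f(g(y))-\lambda\mathsf c(x,y)\}\in[0,1]$. Strong duality for bounded measurable losses (Zhang et al. 2025) gives
$$R_\mu(f)=\inf_{\lambda>0}\{\lambda+\mu G_{f,\lambda}\}.$$
Thus changing one scenario changes $\Xi$ by at most $1/N$. By McDiarmid's inequality, it suffices to show that $\mathbb E\,\Xi\le CN^{-1/2}$.

*Step 2: Entropy.* Fix $i\ge0$ and let $\mathcal G_i:=\{G_{f,\lambda}:f\in\mathcal F,\ 2^{-i-1}\le\lambda\le2^{-i}\}$. For an interval $I$, put
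$$\mathsf c_I(x):=\min\big\{2,\ 2^{-i}\inf\{\mathsf c(x,y):g(y)\in I\}\big\}.$$
Let $I^+$ and $I^-$ be the smallest upper and lower half-lines containing $I$, possibly equal to $\mathbb R$. Sublevel sets of $\mathsf c(x,\cdot)$ are convex, so their images under $g$ are intervals. An interval meets $I$ exactly when it meets both $I^+$ and $I^-$. Hence $\mathsf c_I=\max\{\mathsf c_{I^+},\mathsf c_{I^-}\}$.

Let $k\ge1$ be an integer. The functions $\mathsf c_A$, with $A$ an upper half-line, are totally ordered and take values in $[0,2]$. Grouping them by their means covers them with $2k^3+1$ brackets of $L^1(P)$-size $k^{-3}$. The same holds for lower half-lines.

Given $f\in\mathcal F$, split $\mathbb R$ into at most $k+1$ intervals $I_l$ on which $f$ oscillates by at most $1/k$. Choose multiples $z_l\in[0,1]$ and $\lambda'\in[1/2,1]$ of $1/k$ with $|f-z_l|\le2/k$ on $I_l$ and $|\lambda'-2^i\lambda|\le1/k$. Then
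$$\big|G_{f,\lambda}-\max_l(z_l-\lambda'\mathsf c_{I_l})_+\big|\le4/k.$$
Replacing each $\mathsf c_{I_l^\pm}$ by its bracket gives a $[0,1]$-valued bracket for the maximum. Its $L^1$-size is at most $4/k^2$, so its $L^2$-size is at most $2/k$. There are at most $(Ck)^{Ck}$ choices in total. Therefore $\mathcal G_i$ has bracketing entropy at most $Cu^{-1}\log(e/u)\le Cu^{-3/2}$ for $u\le1$, uniformly in $i$.

*Step 3: Summing over scales of $\lambda$.* The same entropy bound holds for the $[0,1]$-valued class
$$\mathcal H_i:=\{\theta(G_{f,\lambda}-G_{f,2^{-i}}):\ \theta\in[0,1],\ f\in\mathcal F,\ 2^{-i-1}\le\lambda\le2^{-i}\}.$$
Let $M:=\lceil\log_2\sqrt N\rceil$ and
$$Z:=\sup_f|(P_N-P)G_{f,1}|,\qquad Z_i:=\sup\{|(P_N-P)H|:H\in\mathcal H_i,\ PH\le2^{1-i}\}.$$
By (15), $\mathbb EZ\le CN^{-1/2}$ and $\mathbb EZ_i\le C(2^{-i/8}N^{-1/2}+2^{3i/4}N^{-1})$. Hence $\sum_{i<M}\mathbb EZ_i\le CN^{-1/2}$, and it remains to prove
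$$\Xi\le2^{1-M}+Z+\sum_{i<M}Z_i.\tag{16}$$

Fix $f$ and an ordering $(\mu_1,\mu_2)$. Let $\lambda$ minimize $\lambda+\mu_1G_{f,\lambda}$ over $[2^{-M},1]$. The minimum is at most $R_{\mu_1}(f)+2^{-M}$. Put $\lambda_i:=\max\{\lambda,2^{-i}\}$ and $H_i:=G_{f,\lambda_{i+1}}-G_{f,\lambda_i}\in\mathcal H_i$. Minimality of $\lambda$ gives $\mu_1H_i\le2^{-i}$.

Let $j$ be the first index $i<M$ with $Z_i\ge2^{-i}$, and let $j=M$ if there is none. For $i<j$ we have $PH_i\le2^{1-i}$. This is clear if $\mu_1=P$. If $\mu_1=P_N$ and it failed, scaling $H_i$ down to $P$-mean $2^{1-i}$ would give $Z_i\ge2^{-i}$. Thus $|(P_N-P)H_i|\le Z_i$ for $i<j$, and
$$R_{\mu_2}(f)\le\lambda_j+\mu_2G_{f,\lambda_j}\le\lambda+2^{-j}+\mu_1G_{f,\lambda}+Z+\sum_{i<j}Z_i.$$
Since either $j=M$ or $2^{-j}\le Z_j$, inequality (16) follows. ∎

## 5. Explicit Bounds for Signed Choquet Integrals

We apply the results to signed Choquet integrals with an absolutely continuous distortion function $h$, that is,
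$$I_h(\nu)=\int_0^1\gamma(u)F_\nu^{-1}(u)\,du,\qquad\gamma(u)=h'(1-u).$$

**Proposition 3 (Wasserstein distance).** *Let $P$ satisfy $T_1(\sigma)$, let $g$ be $K$-Lipschitz, and let $\gamma\ge0$ with $\|\gamma\|_q<\infty$, where $1/p+1/q=1$. Put*
$$V(\varepsilon):=\sup_{Q\in\mathcal U_\varepsilon(P)}I_h(g_\#Q),\qquad V_0(\varepsilon):=\sup_{\nu\in\mathcal V_\varepsilon}I_h(\nu).$$

*i) If $\varepsilon\ge\Delta_0(\varepsilon)$, then $|V(\varepsilon)-V_0(\varepsilon)|\le K\|\gamma\|_q\,\Delta_0(\varepsilon)$.*

*ii) If $\gamma$ is non-decreasing and $\varepsilon>0$, then*
$$V_0(\varepsilon)=\min_{\lambda\ge0}\Big\{\lambda\varepsilon^p+\int_0^1\sup_{t:\,m(t)<\infty}\big(\gamma(u)\,t-\lambda\,m(t)^p\big)\,du\Big\}.$$

**Proof.** For i), shrinking all displacements by a common factor shows that every law in $\mathcal U_{\varepsilon+s}(P)$ is within distance $s$ of a law in $\mathcal U_\varepsilon(P)$. By Hölder's inequality, $V$ is therefore finite and $K\|\gamma\|_q$-Lipschitz. Theorem 1 gives $V(\varepsilon-\Delta_0(\varepsilon))\le V_0(\varepsilon)\le V(\varepsilon+\Delta_0(\varepsilon))$, and i) follows.

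For ii), the inequality "$\le$" holds for every $\lambda\ge0$. Since $h$ is concave, $I_h$ is concave under mixtures, while the constraint defining $\mathcal V_\varepsilon$ is linear in $\nu$. Hence $s\mapsto V_0(s^{1/p})$ is concave, non-decreasing and finite on $(0,\infty)$. Let $\lambda\ge0$ be a supergradient at $\varepsilon^p$. Every simple function $t(\cdot)$ with values in $\{m<\infty\}$ then satisfies
$$\int_0^1\big(\gamma(u)\,t(u)-\lambda\,m(t(u))^p\big)\,du\le V_0(\varepsilon)-\lambda\varepsilon^p,$$
because its increasing rearrangement is a quantile function and does not decrease the left side. As $m$ is left-continuous, the pointwise supremum may be taken over rational $t$. Monotone convergence gives "$\ge$". ∎

For non-decreasing $\gamma$, the bounds of Tam and Pesenti (2025) differ by $(K-\|\beta\|_*)\|\gamma\|_q\,\varepsilon$, for any reference law. For concentrated reference laws and $\gamma\ge0$, Proposition 3 replaces this linear growth in $\varepsilon$ by $\sqrt{\log\varepsilon}$, and it needs no linear component.

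**Proposition 4 (BW divergence).** *In the setting of Theorem 5, suppose $g$ takes values in an interval of length $R$. With probability at least $1-\delta$, simultaneously for all bounded $\gamma$ of arbitrary sign and shape,*
$$\Big|\sup_{\nu\in\mathcal I_\varepsilon(P_N)}I_h(\nu)-\sup_{\nu\in\mathcal I_\varepsilon(P)}I_h(\nu)\Big|\le R\,\|\gamma\|_\infty\,\alpha_N.$$

**Proof.** For laws on that interval,
$$|I_h(\nu)-I_h(\nu')|\le\|\gamma\|_\infty\int|F_\nu-F_{\nu'}|\,dt\le R\,\|\gamma\|_\infty\,d_K(\nu,\nu').$$
Now apply Theorem 5. ∎

## 6. Conclusion

Under a transport inequality, multivariate Wasserstein DRO with a monotone law-invariant risk functional and an upper semicontinuous aggregation function is bounded from both sides by univariate problems. The radius error does not depend on the aggregation function or the risk functional, and it depends on the dimension only through $\sigma$. We determined its order for one univariate problem at large radii and, up to logarithms, for $N$ sampled problems when $p\in[1,2]$. For continuous aggregation functions and arbitrary reference laws, the image of a Wasserstein or BW ball of fixed radius is estimated at the univariate rate $N^{-1/2}$ in Hausdorff-Kolmogorov distance. We have not optimized the constants, and the exact power of the logarithm in Theorem 3 remains open.
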